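# *Each for itself:* LOWER BOUNDS FOR EXACT PARTIAL WASSERSTEIN DISTANCES ON THE LINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $p$ is an integer, the partial $p$-Wasserstein distances between two equally weighted $n$-point samples on the line can be computed for all transported masses in near-linear time. We prove that this fails for every other $p>1$. With exact real arithmetic, $p$-th powers and $p$-th roots, the worst-case complexity is $\Theta(n^2)$, even if one only has to decide whether a given sequence of active sets is optimal. No hardness hypothesis is used. If every analytic function of two variables is available at unit cost, the bound remains $\Omega(n^2)$ for irrational $p$, and $\Omega(n^2/\log n)$ for a class of costs that includes all non-integer powers and the pseudo-Huber loss. In the two settings with a quadratic bound, we also show that a lazy variant of the PAWL solver computes the distances optimally on *almost every input*, up to a constant factor and an additive $\mathcal{O}(n\log n)$. The bounds concern exact computation: for power costs and polynomially bounded spread, approximation takes near-linear time.

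## 1 INTRODUCTION

Partial Optimal Transport (OT) compares two distributions by moving only part of their mass (Caffarelli & McCann, 2010). The right amount is rarely known in advance, so one would like the solutions for all amounts. Chapel & Tavenard (2025) showed that, on the line and for the Manhattan cost, they can all be obtained in $\mathcal{O}(n\log n)$ time. Their solver, PAWL, takes $\mathcal{O}(n^2)$ time for other costs.

Angrick et al. (2026) asked whether this quadratic time is a real barrier for the cost $|x-y|^p$. They gave an $\mathcal{O}(pn\log^2 n)$ algorithm for integer $p$. It rests on the binomial expansion, and so leaves out exponents such as $p=3/2$ and robust losses such as $\sqrt{1+(x-y)^2}-1$.

In this paper, we show that the barrier is real for these costs. The governing quantity is the number $N\le n^2$ of distinct pairs that are matched for at least one mass. Table 1 lists our lower bounds, and we give a solver that runs in $\mathcal{O}(n\log n+N)$ time. For samples from any two different distributions with densities, $N$ is almost surely of order $n^2$, so the distances are hard to compute on typical data.

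| Cost | Unit-cost exact operations | All distances, almost every input | Active sets only, worst case |
|---|---|---|---|
| non-integer power $p>1$ | arithmetic, $t^p$, $t^{1/p}$ | $\Omega(N)$ | $\Omega(n^2)$ |
| irrational power $p>1$ | any analytic gate | $\Omega(N)$ | $\Omega(n^2)$ |
| non-meromorphic (Definition 1) | any analytic gate | $\Omega(N/\log N)$ | $\Omega(n^2/\log n)$ |

Table 1: Lower bounds proved in this paper. Constants may depend on $p$.

Section 2 gives the background and the model of computation. Section 3 treats the distances, Section 4 the active sets, and Section 5 approximation.

## 2 BACKGROUND ON PARTIAL OPTIMAL TRANSPORT

An input $\boldsymbol z$ consists of $2n$ distinct reals $x_1<\dots<x_n$ and $y_1<\dots<y_n$, each of unit mass. A *cost* is a strictly convex function $h:\mathbb R\to[0,\infty)$ with $h(0)=0$. For $0\le k\le n$, let
$$C_k(\boldsymbol z)=\min_{\pi}\sum_{(i,j)\in\pi}h(y_j-x_i),$$
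where $\pi$ ranges over matchings with $k$ pairs. For $h(t)=|t|^p$, this is the $p$-th power of the partial $p$-Wasserstein distance, and we call the $C_k$ distances for short. We write $\pi^k$ for an optimal matching and $\mathcal A_k$ for its *active set*, the set of samples it uses.

### 2.1 CHAINS

A *chain* is a set of consecutive samples with equally many from each distribution. It is matched in increasing order, so its pairs $(i,j)$ share one *offset* $j-i$. The following structure is due to Chapel & Tavenard (2025).

**Proposition 1.** *In an optimal matching, each maximal run of consecutive active samples is a chain and is matched within itself. Given an optimal $\mathcal A_k$ with $k<n$, some optimal $\mathcal A_{k+1}$ is obtained by adding an $x_i$ and a $y_j$ that are adjacent among the inactive samples.*

Such an adjacent pair is a *candidate*. PAWL repeatedly accepts the candidate of least marginal cost. All proofs, including a short one of Proposition 1 for our class of costs, are in the Appendix.

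### 2.2 COMPUTATIONAL PARTIAL OPTIMAL TRANSPORT

Phatak et al. (2023) compute all partial transports for general costs in cubic time. On the line, Bai et al. (2023) solve one penalized problem in quadratic worst-case time. The work closest to ours is Angrick et al. (2026). Their abstract speaks of every finite $p$, but their Theorem 1.1 is for $p\in\mathbb N$. They observe that separated samples give quadratically many matched pairs, which slows down any algorithm that lists them. They also prove a conditional bound for $p=\infty$ from $(\min,+)$-convolution, a problem since solved in truly subquadratic time on polynomially bounded integers (Alman & Vassilevska Williams, 2026; Chan et al., 2026). We know of no earlier lower bound beyond the cost of sorting for finite $p$.

Our tools come from algebraic complexity (Bürgisser et al., 1997). Shamos & Yuval (1976) and Pippenger (1981) used branch points to count the roots needed to evaluate algebraic functions. Lemma 1 combines the classical transcendence-degree argument with the monomial count of Shoup & Smolensky (1997). Differentiating a program to bound its size goes back to Baur & Strassen (1983); see Saha et al. (2026) for a recent use on extended arithmetic circuits. Lemma 2 adapts the classical continuation of a function through a duplication formula. Section 4 builds on the adversary of Rabin (1972), on logarithmic barriers from interior-point methods, and on the degree bound of Strassen (1973).

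### 2.3 MODEL OF COMPUTATION

An algorithm for inputs of size $n$ is a finite *computation tree* with three kinds of nodes.

- A *gate* computes $\varphi(v,v')$ from two inputs or earlier values. Here $\varphi$ is any real-analytic function on an open subset of $\mathbb R^2$, and it may differ from gate to gate. On valid inputs, the arguments must lie in that subset.
- A *test* branches on whether a value is negative, zero or positive.
- A *leaf* returns computed values or a discrete label.

We write $T(\boldsymbol z)$ for the number of gates on the path followed by $\boldsymbol z$. Tests and index manipulations are free. A real-RAM program with bounded running time that handles its real data through such operations unrolls into such a tree. This covers PAWL and FFT-based solvers.

For $h(t)=|t|^p$, the *standard gates* are $+,-,\times,\div$, real constants, and $t^p$ and $t^{1/p}$ on $t>0$. Unless we restrict to these, gates are arbitrary.

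**Definition 1.** *A cost is* non-meromorphic *if it is analytic on $(-\infty,0)$ and on $(0,\infty)$, and on neither half-line is $h'$ the restriction of a function meromorphic on all of $\mathbb C$.*

Non-integer powers qualify, because $t^{p-1}$ has non-integer order at $0$. So does the pseudo-Huber loss $\sqrt{1+t^2}-1$, because $(h')^2$ has simple poles at $\pm\mathrm i$.

## 3 COMPUTING THE DISTANCES

For a nonempty set of masses $K\subseteq\{1,\dots,n\}$, let
$$N_K(\boldsymbol z)=\Big|\bigcup_{k\in K}\pi^k\Big|,\qquad N=N_{\{1,\dots,n\}}.$$
For the costs of Definition 1, the matchings $\pi^k$ are unique for Lebesgue-almost every input.

### 3.1 A LOWER BOUND ON ALMOST EVERY INPUT

**Theorem 1.** *Let $h$ be non-meromorphic, and consider a tree that computes $(C_k)_{k\in K}$. For almost every input:*

1. *$T\ge N_K/(2\log_2(N_K+1))$;*
2. *$T\ge N_K/2$ if $h(t)=|t|^p$ with $p$ irrational;*
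3. *$T\ge N_K\log b/\log a$ if $h(t)=|t|^p$ with $p=a/b$ in lowest terms, $b\ge2$, and the gates are standard.*

There are at most $n$ outputs, but their Jacobian contains $h'(y_j-x_i)$ for every matched pair. A program with $T$ gates produces that Jacobian from $2T$ local derivatives. A small $T$ therefore forces a relation among the entries, and we show that no such relation exists.

When all the $x_i$ lie to the left of all the $y_j$, the matchings $\pi^k$ are disjoint and $N_K=\sum_{k\in K}k$. This is also the cost of treating each mass separately. In cases 2 and 3, sharing work between masses then saves at most a constant factor.

### 3.2 A MATCHING SOLVER ($\mathcal O(n\log n+N)$)

For general costs, PAWL evaluates all minimal chains in advance, whether or not they are needed. *Lazy PAWL* makes the same greedy choices, but evaluates the chain of a candidate only when the candidate appears, as the baseline of Angrick et al. (2026) does. In addition, it reuses the sums already computed at the same offset.

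**Theorem 2.** *For every cost and every input, Lazy PAWL returns all $C_k$ and the order in which samples enter nested optimal active sets. It uses at most $2N+3n$ evaluations of $h$ and $\mathcal O(n\log n+N)$ other operations, where $N$ refers to the matchings it finds.*

In cases 2 and 3 of Theorem 1, Lazy PAWL thus takes $\mathcal O(T(\boldsymbol z)+n\log n)$ time on almost every input, whichever competing tree defines $T$.

### 3.3 THE NUMBER OF MATCHED PAIRS ON RANDOM DATA

Let $D(t)=|\{i:x_i\le t\}|-|\{j:y_j\le t\}|$ be the differential rank of Chapel & Tavenard (2025).

**Proposition 2.** *The matchings found by Lazy PAWL satisfy*
$$\sum_i|D(x_i)|\le N\le n\big(2\max_t|D(t)|+1\big).$$
*Suppose the samples are drawn independently from distributions $\mu,\nu$ with densities and distribution functions $F_\mu,F_\nu$. If $\mu\ne\nu$, then almost surely*
$$\liminf_{n\to\infty} N/n^2\ge\int|F_\mu-F_\nu|\,\mathrm d\mu>0.$$
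*If $\mu=\nu$, then $\mathbb E N=\Theta(n^{3/2})$.*

In cases 2 and 3 of Theorem 1, the optimal expected time is therefore $\Theta(n^2)$ when $\mu\ne\nu$ and $\Theta(n^{3/2})$ when $\mu=\nu$.

## 4 COMPUTING OR CHECKING THE ACTIVE SETS

To rank outliers, one only needs the order in which samples become active. This output is discrete, so it has no Jacobian and Theorem 1 does not apply. Our main result shows that it is as hard in the worst case.

**Theorem 3.** *Let $h$ be non-meromorphic and $n$ even. Consider a tree that returns an optimal active set for every $k$, or one that only decides whether a certain fixed sequence $(\mathcal A_k^\star)_k$ consists of optimal active sets. Its worst-case number of gates is:*

1. *$\Omega(n^2/\log n)$;*
2. *$\Omega(n^2)$ if $h(t)=|t|^p$ with $p$ irrational;*
3. *$\Omega(n^2)$ if $h(t)=|t|^p$ with $p$ a fixed non-integer rational and the gates are standard.*

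The hard inputs have a separated *core* of $m=n/2$ pairs, with marginal costs $\Delta_1,\dots,\Delta_m$, and $m$ isolated *probe* pairs, with costs $u_1,\dots,u_m$. The active sets reveal whether $u_k>\Delta_k$ for all $k$. Each of these comparisons takes only $\mathcal O(n)$ operations, so the proof has to use all of them at once.

We show that the values tested along one path of the tree can be assembled into a logarithmic barrier. A level set of its gradient approximates the graph $u=\Delta$, together with any prescribed number of derivatives. This recovers a Jacobian from a one-bit answer.

## 5 APPROXIMATE DISTANCES

For power costs, the lower bounds need exactness.

**Proposition 3.** *Fix a real $p>1$. Let $0<\varepsilon<1/2$, and let the spread $\kappa$ be the ratio of the largest to the smallest $|y_j-x_i|$. For $h(t)=|t|^p$, all $C_k$ can be computed within a factor $1\pm\varepsilon$ using $\mathcal O(n\log^2n\,\log(1/\varepsilon)\log(\kappa/\varepsilon))$ real operations, including exponentials.*

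## 6 CONCLUSION AND PERSPECTIVES

Together with the algorithms for integer exponents, our results give a dichotomy. With standard gates, all partial $p$-Wasserstein problems on the line can be solved exactly in subquadratic time if and only if $p$ is an integer. For every other $p>1$, the quadratic worst case of PAWL is optimal.

A logarithmic gap remains for arbitrary gates outside the case of irrational powers. Our method also says nothing about bit complexity, or about costs such as $\log\cosh t$ whose derivative is meromorphic.

# A APPENDIX

For a pair $e=(i,j)$, write $\ell_e=y_j-x_i$. These linear forms are pairwise non-proportional. A polynomial is *multilinear* if it has degree at most one in each variable.

A test on the path of an input is *stable* if the tested value is nonzero there or vanishes identically nearby. If all tests in an initial part of the path are stable, then all nearby inputs follow that part, and its tests are stable for them too. We use the following standard fact.

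**(Z)** For a real-analytic function on an open set, the points where it vanishes without vanishing identically nearby form a null set.

## A.1 PROOF OF PROPOSITION 1

By strict convexity, an optimal matching pairs its active samples in increasing order. An inactive sample between two samples matched to each other could replace the one from its own distribution and lower the cost. So there is no such sample, and each maximal active run is matched within itself.

Augmenting $\pi^k$ along a cheapest augmenting path gives an optimal $(k+1)$-matching with active set $\mathcal A_k\cup\{x_i,y_j\}$. Suppose a sample outside this set lies between $x_i$ and $y_j$. The active samples to its left are balanced both before and after the augmentation, yet exactly one was added. This is impossible. $\square$

## A.2 PROOF OF THEOREM 1

**Lemma 1.** *Let $Q_0\neq0,Q_1,\dots,Q_N$ be polynomials in $M$ variables, of degree at most $\delta$ in each. If $M<N$, there is a nonzero polynomial $R$ with $R(Q_1/Q_0,\dots,Q_N/Q_0)=0$. If $(\delta N+1)^M<2^N$, there is a multilinear one.*

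*Proof.* The first claim holds because the field of rational functions in $M$ variables has transcendence degree $M$. For the second, the $2^N$ products $Q_0^{N-|I|}\prod_{e\in I}Q_e$, $I\subseteq\{1,\dots,N\}$, lie in a space of dimension $(\delta N+1)^M$. They are therefore linearly dependent. $\square$

**Lemma 2.** *Let $h$ be non-meromorphic, $E$ a set of pairs and $\boldsymbol z_0$ an input. No nonzero multilinear polynomial in the functions $h'(\ell_e)$, $e\in E$, vanishes identically near $\boldsymbol z_0$.*

*Proof.* Suppose one does, and take such an $R$ with the fewest variables. Put $g_e(t)=h'(\ell_e(\boldsymbol z_0)+t)$. Let $\rho_e$ be the radius of the largest disc about $0$ to which $g_e$ extends meromorphically. By Definition 1, $0<\rho_e<\infty$. Among the variables of $R$, choose $e=(i,j)$ with the smallest radius $\rho=\rho_e$.

Write $R=X_eP+Q$, where $P\ne0$ and $Q$ do not involve $X_e$. By minimality, $P$ evaluated at our functions does not vanish identically near $\boldsymbol z_0$. Choose $\boldsymbol z_1$ where it is nonzero, so close to $\boldsymbol z_0$ that the relation holds near $\boldsymbol z_1$ and all $c_f=\ell_f(\boldsymbol z_1)-\ell_f(\boldsymbol z_0)$ satisfy $|c_f|<\rho/4$.

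Starting from $\boldsymbol z_1$, move $x_i$ by $-\tau/2$ and $y_j$ by $\tau/2$. The argument of $g_e$ becomes $c_e+\tau$, while that of any other $g_f$ becomes $c_f$ or $c_f+\tau/2$. Thus $P$ and $Q$ become meromorphic functions on $|\tau|<3\rho/2$, and $P$ is nonzero at $\tau=0$.

The identity $g_e(c_e+\tau)=-Q/P$ now extends $g_e$ meromorphically to the disc of radius $3\rho/2$ about $c_e$. That disc contains the disc of radius $5\rho/4$ about $0$, contradicting the definition of $\rho$. $\square$

**Lemma 3.** *Let $E$ be a set of pairs, and consider the functions $|\ell_e|^q$, $e\in E$, near an input. If $q$ is irrational, they are algebraically independent over $\mathbb C$. If $q$ is rational with denominator $b\ge2$ in lowest terms, their sum has degree at least $b^{|E|}$ over $\mathbb C(\boldsymbol z)$.*

*Proof.* These functions continue analytically along any path that avoids the complex hyperplanes $\ell_e=0$. Take a loop that approaches a point lying only on the hyperplane $\ell_e=0$, circles that hyperplane once, and returns. It multiplies $|\ell_e|^q$ by $\theta=\exp(2\pi\mathrm iq)$ and fixes the other functions. So any polynomial identity in $\boldsymbol z$ and these functions survives when each function is multiplied by its own power of $\theta$.

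If $q$ is irrational, $\theta$ has infinite order. A polynomial relation would then vanish on a product of infinite sets, so it is zero.

In the rational case $\theta$ has order $b$. Subtracting from a linear relation its image under one loop shows that the functions are linearly independent. The $b^{|E|}$ sums $\sum_e\theta^{n_e}|\ell_e|^q$, $0\le n_e<b$, are therefore distinct. All are roots of the minimal polynomial of $\sum_e|\ell_e|^q$. $\square$

We now prove the theorem. If $\pi\neq\pi'$ are $k$-matchings and $(i,j)\in\pi\setminus\pi'$, the difference of their costs has mixed derivative $-h''(y_j-x_i)$ in $x_i,y_j$. It therefore vanishes on no open set. By (Z), for almost every input all $\pi^k$ are unique and all tests on the path are stable.

Fix such an input. Near it, the $\pi^k$ are constant, and one straight-line program with $T$ gates computes $(C_k)_{k\in K}$. Put $E=\bigcup_{k\in K}\pi^k$. For $e=(i,j)\in\pi^k$,
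$$\partial C_k/\partial y_j=h'(\ell_e).$$
By the chain rule, the left side is a sum, over directed paths in the program, of products of first partial derivatives of gates. It is thus a fixed multilinear polynomial $Q_e$ in these $2T$ quantities.

Apply Lemma 1 with $Q_0=1$, $\delta=1$ and $M=2T$. Lemma 2 forces $(N_K+1)^{2T}\ge2^{N_K}$, which is claim 1. For power costs, $h'(\ell_e)=\pm p|\ell_e|^{p-1}$. For irrational $p$, Lemma 3 then forces $2T\ge N_K$, which is claim 2.

For claim 3, each standard gate adjoins an element of degree at most $a$. The computed values thus generate a field of degree at most $a^T$ over $\mathbb C(\boldsymbol z)$. This field is algebraic over $\mathbb C(\boldsymbol z)$, hence closed under partial differentiation, so it contains $\sum_{e\in E}|\ell_e|^{p-1}$. Lemma 3 gives $a^T\ge b^{N_K}$. $\square$

## A.3 PROOF OF THEOREM 2

Keep the inactive samples in a linked list, the candidates in a heap, and the cost of each maximal active run. The marginal cost of a candidate $t<t'$ is the cost of the chain $[t,t']$ minus the cost of the run strictly between its endpoints.

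Accepting a candidate merges its chain with the neighboring runs, and their costs add. It invalidates at most two other candidates, creates at most one, and leaves all other marginal costs unchanged. Correctness follows from Proposition 1. At most $3n$ candidates appear, so everything except the evaluation of their chains takes $\mathcal O(n\log n)$ time.

Suppose the chain $[t,t']$ of a new candidate shares a pair with the chain of an earlier one. The interior of the earlier chain is active, so it contains neither $t$ nor $t'$. The earlier chain is therefore contained in $[t,t']$. Hence, at a given offset, each earlier chain covers an interval of indices $i$ that is either contained in the new interval or disjoint from it.

For each offset, store the maximal intervals evaluated so far, with their sums, in a balanced search tree. To evaluate a new chain, remove the stored intervals it contains and add their sums. Then evaluate its remaining pairs directly and store the new interval. No pair is evaluated twice, and each interval is inserted and removed at most once.

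It remains to count the evaluated pairs. Let the run inside a candidate have pairs $(i,i+d)$, $\alpha\le i\le\beta$. The candidate's chain has pairs $(i-1,i+d)$ if its left endpoint is an $x$, and $(i,i+d-1)$ otherwise, for $\alpha\le i\le\beta+1$. Apart from one pair per candidate, each has the form $(i-1,j)$ or $(i,j-1)$ with $(i,j)\in\bigcup_k\pi^k$. There are thus at most $2N+3n$ of them. $\square$

## A.4 PROOF OF PROPOSITION 2

The offset of a run is $-D(t)$ for $t$ just to its left. Each offset has at most $n$ pairs, which gives the upper bound.

Let $J=i-D(x_i)$ be the number of $y_j$ below $x_i$. When $x_i$ becomes active, it is an endpoint of the accepted chain, so its partner has index $J$ or $J+1$. By the description in A.3, this index changes by at most one per step, and it ends at $i$. So $x_i$ has at least $|i-J|=|D(x_i)|$ distinct partners.

For random samples, the Glivenko–Cantelli theorem and the law of large numbers give $n^{-2}\sum_i|D(x_i)|\to\int|F_\mu-F_\nu|\,\mathrm d\mu$ almost surely. If the integral is zero, the two continuous functions agree on the support of $\mu$. By monotonicity they agree on the complementary intervals too, so $\mu=\nu$.

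If $\mu=\nu$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\max|D|=\mathcal O(\sqrt n)$. Conversely, condition on one unsorted sample $X$ from $\mu$, with $q=F_\mu(X)\in[1/4,3/4]$. Then $D(X)$ has the law of $1+\mathrm{Bin}(n-1,q)-\mathrm{Bin}(n,q)$ with independent terms, whose mean absolute value is $\Omega(\sqrt n)$ uniformly in $q$. Summing over the $n$ samples finishes the proof. $\square$

## A.5 PROOF OF THEOREM 3

### The inputs

Let $n=2m$. In this proof, $\boldsymbol z$ denotes the core only, indexed outwards. It ranges over the connected open set
$$U=\{-1<x_m<\dots<x_1<0<y_1<\dots<y_m<1\}.$$
By Proposition 1, the optimal $k$-matching of the core consists of the pairs with $i+j=k+1$. Let $C_k$ be its cost. Let $E=\{(i,j):i+j\le m+1\}$ and $N=|E|=m(m+1)/2$. The marginal costs are
$$\Delta_k=C_k-C_{k-1}=h(y_k-x_1)+\sum_{i<k}\big[h(y_{k-i}-x_{i+1})-h(y_{k-i}-x_i)\big].$$
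Each term is positive and, by convexity, increases with $k$. Hence $0<\Delta_1<\dots<\Delta_m<H$, where $H=mh(2)+1$.

For $u\in(0,H)^m$, probe $k$ has its $x$-sample at $kL$ and its $y$-sample at $kL+h^{-1}(u_k)$, using the positive branch of the inverse. Fix $L$ so large that the groups (the core and each probe) appear in order and any pair joining two of them costs more than $2mH$. No optimal matching uses such a pair. An optimal matching of a given size therefore selects that many of the smallest numbers among the $\Delta_k$ and $u_k$.

Let $W\subseteq U\times(0,H)^m$ be the open neighborhood of the graph $u=\Delta(\boldsymbol z)$ defined by
$$\max(u_k,\Delta_k)<\min(u_{k+1},\Delta_{k+1})\quad\text{for all }k<m.$$
Let $\mathcal A^\star$ activate alternately the next two core samples and the next probe, starting with the core. On $W$, this is the only optimal sequence if $u_k>\Delta_k$ for all $k$. If $u_k<\Delta_k$ for some $k$, then $\mathcal A^\star_{2k-1}$ is not optimal.

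The probes can be built from $u$ with $3m$ gates, which are standard for power costs. Either tree in the theorem therefore yields a tree on $W$ with the following property.

**(P)** It accepts if $u_k>\Delta_k(\boldsymbol z)$ for all $k$, and rejects if $u_k<\Delta_k(\boldsymbol z)$ for some $k$.

Let $T$ be the worst-case number of gates of this tree. It suffices to bound $T$ from below.

### From tests to a barrier

A *barrier* is a function $G=\sum_t\eta_t\log|f_t|$ with at most $m$ terms, where $\eta_t>0$ and the $f_t$ are values available along the path of a single input.

**Lemma 4.** *Assume (P), and let $\boldsymbol z_0\in U$, $r\ge1$ and $\varepsilon>0$. There are a point $(\boldsymbol z^*,u^*)\in W$ with $\|\boldsymbol z^*-\boldsymbol z_0\|<\varepsilon$ and a barrier $G$, analytic near this point, such that:*

- *$\nabla^2_{uu}G(\boldsymbol z^*,u^*)$ is invertible;*
- *the local solution $u=\gamma(\boldsymbol z)$ of $\nabla_uG(\boldsymbol z,u)=\nabla_uG(\boldsymbol z^*,u^*)$ satisfies $\|\partial^\alpha(\gamma-\Delta)(\boldsymbol z^*)\|<\varepsilon$ for all $|\alpha|\le r$.*

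*Proof.* Use coordinates $(\boldsymbol z,s)$ with $s=u-\Delta(\boldsymbol z)$, and write $\partial_k=\partial/\partial s_k=\partial/\partial u_k$. For $S\subseteq\{1,\dots,m\}$, define
$$Z_S=\{s_k=0\text{ for all }k\in S\}\cap W,\qquad\Psi_{S,G}=\big((s_k)_{k\in S},(\partial_kG)_{k\notin S}\big).$$

Call a map $\Psi$ *flat* at $\zeta=(\boldsymbol z^*,s^*)$ if three conditions hold: $\|\boldsymbol z^*-\boldsymbol z_0\|<\varepsilon$; the matrix $\partial_s\Psi(\zeta)$ is invertible; and the level set through $\zeta$, written as a graph $s=s(\boldsymbol z)$, has all derivatives of orders $0,\dots,r$ at $\boldsymbol z^*$ of norm less than $\varepsilon$. By implicit differentiation, flatness is an open condition on $\zeta$ and on the derivatives of $\Psi$ at $\zeta$ up to order $r$.

We maintain a triple $(S,\zeta,G)$ with these properties:

- $\zeta\in Z_S$, and $s_k(\zeta)>0$ for $k\notin S$.
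- $G$ is a barrier with at most $m-|S|$ terms. Its values $f_t$ are nonzero at $\zeta$ and are available before the first unstable test, if any, on the path of $\zeta$.
- $\Psi_{S,G}$ is flat at $\zeta$.

All three survive small moves of $\zeta$ inside $Z_S$. They hold initially for $S=\{1,\dots,m\}$, $\zeta=(\boldsymbol z_0,0)$ and $G=0$. For $S=\emptyset$ they give the lemma. It remains to shrink a nonempty $S$.

*Choosing a test.* Apply (Z) to the restrictions to $Z_S$ of all tested values in the tree. After a small move of $\zeta$, each of them that vanishes at $\zeta$ vanishes on $Z_S$ near $\zeta$. By (P), every neighborhood of $\zeta$ contains accepted and rejected points. So the path of $\zeta$ has a first unstable test, with value $f$. Near $\zeta$, this $f$ vanishes on $Z_S$ but not identically.

Choose $S'\subset S$ maximal such that $f$ is not identically zero on $Z_{S'}$ near $\zeta$, and let $B=S\setminus S'\ne\emptyset$. Write $v=(\boldsymbol z,(s_k)_{k\notin S})$ for the coordinates on $Z_S$. On $Z_{S'}$, expand
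$$f=\sum_{\alpha\in\mathbb N^B}c_\alpha(v)\,s_B^\alpha .$$
By maximality of $S'$, every $\alpha$ with $c_\alpha\not\equiv0$ has $\alpha_k\ge1$ for all $k\in B$.

*Updating the triple.* Fix positive, rationally independent weights $(\omega_k)_{k\in B}$. Let $\beta$ be the unique minimizer of $\omega\cdot\alpha$ among the $\alpha$ with $c_\alpha\not\equiv0$. Move $\zeta$ slightly in $Z_S$ so that $c_\beta(\zeta)\ne0$. Then fix $\eta>0$ so small that $\Psi_{S,\widetilde G}$ is flat at $\zeta$, where $\widetilde G=G+\eta\log|c_\beta|$.

Put $G'=G+\eta\log|f|$. For $\tau>0$, let $\zeta_\tau\in Z_{S'}$ have the same $v$ as $\zeta$, and $s_k=\tau^{\omega_k}$ for $k\in B$. We claim that $(S',\zeta_\tau,G')$ is a valid triple for small $\tau$.

*Checking the claim.* On $Z_{S'}$, substitute $s_k=\tau^{\omega_k}\sigma_k$ for $k\in B$. As $\tau\downarrow0$,
$$\tau^{-\omega\cdot\beta}f\longrightarrow c_\beta(v)\,\sigma^\beta .$$
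By dominated convergence of the power series, this holds uniformly on a complex neighborhood of $\sigma=(1,\dots,1)$, $v=v(\zeta)$, and hence with all derivatives. In particular $f(\zeta_\tau)\ne0$, so the test of $f$ is now stable. This gives the first two properties.

The level set of $\Psi_{S',G'}$ through $\zeta_\tau$ lies in $Z_{S'}$, and the derivatives $\partial_k$ with $k\notin S'$ are tangent to $Z_{S'}$. Flatness can therefore be checked inside $Z_{S'}$. Multiplying components by nonzero constants does not change level sets. With all derivatives in $(\sigma,v)$, we have
$$\tau^{\omega_k}\partial_kG'\to\eta\beta_k/\sigma_k\quad(k\in B),\qquad\partial_kG'\to\partial_k\widetilde G|_{Z_S}(v)\quad(k\notin S).$$
The limit system has an invertible Jacobian in $(\sigma,(s_k)_{k\notin S})$, because $\beta_k\ge1$ and $\Psi_{S,\widetilde G}$ is flat. Its level set is $\sigma\equiv(1,\dots,1)$ together with the level set of $\Psi_{S,\widetilde G}$.

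So for small $\tau$ the Jacobian is invertible and the level set is a graph over $\boldsymbol z$. Up to order $r$, the derivatives of its coordinates $s_k$, $k\notin S$, converge to those for $\Psi_{S,\widetilde G}$. Those of $s_k=\tau^{\omega_k}\sigma_k(\boldsymbol z)$, $k\in B$, converge to $0$. Hence $\Psi_{S',G'}$ is flat at $\zeta_\tau$. $\square$

### Claims 1 and 2

A barrier is computed by a straight-line program with at most $T+m$ gates, using one gate $(g,f)\mapsto g+\eta\log|f|$ per term. Since the tree is finite, these programs have finitely many possible wirings.

Fix a wiring, and regard the first and second partial derivatives of its gates as $M\le5(T+m)$ variables. For input coordinates $\xi,\xi'$, the chain rule gives
$$\partial_\xi\partial_{\xi'}G=\sum_{\text{gates }w=\varphi(w_1,w_2)}\frac{\partial G}{\partial w}\sum_{i,j\in\{1,2\}}(\partial_i\partial_j\varphi)\,\partial_\xi w_i\,\partial_{\xi'}w_j .$$
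The factors $\partial G/\partial w$, $\partial_\xi w_i$ and $\partial_{\xi'}w_j$ are multilinear sums over paths. So each Hessian entry has degree at most $3$ in each variable.

The Jacobian of $\gamma$ at $\boldsymbol z^*$ is $-(\nabla^2_{uu}G)^{-1}\nabla^2_{u\boldsymbol z}G$. For $e=(i,j)\in E$ and $k=i+j-1$, Cramer's rule gives
$$\frac{\partial(\gamma_1+\dots+\gamma_k)}{\partial y_j}(\boldsymbol z^*)=\frac{Q_e}{Q_0},\qquad Q_0=\det\nabla^2_{uu}G.\tag{1}$$
The polynomials $Q_0,Q_e$ depend only on the wiring and have degree at most $3m$ in each variable.

Suppose $(3mN+1)^{5(T+m)}<2^N$. For each wiring with $Q_0\not\equiv0$, Lemma 1 gives a nonzero multilinear relation among the quantities (1). Let $R$ be the product of these finitely many relations.

Fix any $\boldsymbol z_0\in U$, and apply Lemma 4 with $r=1$ and $\varepsilon\to0$. The left side of (1) tends to $\partial C_k/\partial y_j(\boldsymbol z_0)=h'(\ell_e(\boldsymbol z_0))$. Thus $R$ vanishes at $(h'(\ell_e))_{e\in E}$ throughout $U$. Since $U$ is connected and the functions are analytic, one factor vanishes identically. This contradicts Lemma 2. Hence
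$$T\ge\frac{N}{5\log_2(3mN+1)}-m=\Omega(n^2/\log n).$$

For irrational $p$, use the first part of Lemma 1, and use Lemma 3 in place of Lemma 2. The same argument gives $T\ge N/5-m=\Omega(n^2)$.

### Claim 3

Let $p=a/b$ in lowest terms, so that $a>b\ge2$. With $\lambda_k=m+1-k$, define
$$\Lambda=\lambda\cdot\Delta=\sum_{k=1}^mC_k=\sum_{e\in E}\ell_e^{\,p}.$$
We use two facts (Heintz, 1983). Each irreducible component of the solution set of a complex polynomial system has degree at most the product of the degrees of the equations. Taking the closure of a linear image does not increase degree.

Take $G$ and $\gamma$ from Lemma 4. Reverse-mode differentiation computes $\nabla_uG$ with at most $M=\mathcal O(T+m)$ standard gates. Indeed, the logarithms contribute only $\eta_t/f_t$, and the derivative of $t^q$ is $q\,t^q/t$.

Each gate gives a polynomial equation of degree at most $a$ between its arguments and its value $w$, for example $w^b=t^a$ for $w=t^p$. At our point, the derivative of that equation in $w$ is nonzero. Add the $m$ linear equations that fix the outputs at $\nabla_uG(\boldsymbol z^*,u^*)$.

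Since $\nabla^2_{uu}G$ is invertible, this system has an invertible Jacobian in $u$ and the gate values. Near our point, its complex solution set is therefore a graph over $\boldsymbol z$. This graph lies in an irreducible component of dimension $2m$ and degree at most $a^M$. Project that component to the $2m+1$ coordinates $(\boldsymbol z,\lambda\cdot u)$. The closure of the image is a hypersurface, so there is a nonzero polynomial $P$ of degree at most $a^M$ with
$$P(\boldsymbol z,\lambda\cdot\gamma(\boldsymbol z))=0\quad\text{near }\boldsymbol z^*.$$
Scale its coefficient vector to have norm one.

Fix $\boldsymbol z_0$, and do this for $r=1,2,\dots$ with $\varepsilon=1/r$. The degree bound does not depend on $r$, so a subsequence of the polynomials converges to some $P_\infty\ne0$. By Lemma 4, every derivative of $P_\infty(\boldsymbol z,\Lambda(\boldsymbol z))$ vanishes at $\boldsymbol z_0$, so this analytic function is zero.

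Thus $\Lambda$ has degree at most $a^M$ over $\mathbb C(\boldsymbol z)$. Lemma 3 gives $a^M\ge b^N$, and so $T=\Omega(n^2)$. $\square$

## A.6 PROOF OF PROPOSITION 3

Rescale so that all $|y_j-x_i|$ lie in $[1/\kappa,1]$. Write $h''(t)=p(p-1)t^qt^{-\beta}$, with $q=\lceil p\rceil$ and $\beta=q+2-p>0$. Beylkin & Monzón (2010) construct a sum of $J=\mathcal O(\log(1/\varepsilon)\log(\kappa/\varepsilon))$ decaying exponentials, with positive weights, that approximates $t^{-\beta}$ on $[1/\kappa,1]$ with relative error at most $\varepsilon$.

Let $\tilde h$ be the even $C^1$ function that equals $h$ on $[0,1/\kappa]$ and whose second derivative beyond $1/\kappa$ uses this sum in place of $t^{-\beta}$. It is a cost, so Proposition 1 applies to it. All terms in Taylor's formula at $1/\kappa$, with integral remainder, are nonnegative. Hence $|\tilde h-h|\le\varepsilon h$ on $[1/\kappa,1]$, and it suffices to solve the problem exactly for $\tilde h$.

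On that interval, $\tilde h$ is an affine function plus $J$ terms of the form $P(t)\exp(-ct)$ with $\deg P\le q$. For either sign of $y_j-x_i$, the value $\tilde h(y_j-x_i)$ is therefore a sum of $\mathcal O(J)$ products $\phi(x_i)\psi(y_j)$.

Now follow Angrick et al. (2026, Section 2). Build a balanced binary tree over the sorted samples. For each node and offset, store the total cost of the pairs split between its two children, and the total cost of the pairs inside it. The former take $\mathcal O(J)$ convolutions per node, and the latter follow by addition, for $\mathcal O(Jn\log^2n)$ operations overall.

Their Lemma 2.1, whose proof does not use the form of the cost, expresses the cost of any chain as a sum of $\mathcal O(\log n)$ stored values, found by one range query. The greedy procedure of A.3 then needs $\mathcal O(n\log n)$ further operations. $\square$
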